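# Learning Boxes Bit by Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the theorems of Beimel and Kushilevitz on exact learning of boxes in $\{0,\ldots,\ell-1\}^n$: (1) Unions of $O(\log n)$ boxes are learnable in time $\mathrm{poly}(n,\log\ell)$, and unions of $t$ disjoint boxes in time $\mathrm{poly}(n,t,\log\ell)$. (2) A learner for unions of boxes that is polynomial in $\ell$ can be turned into one that is polynomial in $\log\ell$. (3) Unions of $t$ boxes, each depending on $O(1)$ variables, are learnable in time $\mathrm{poly}(n,t,\log\ell)$ from equivalence queries alone. The original proof of (1) goes through (2). We show that this step can be dropped, because a box written in binary has rank at most 3. The one-line fact behind this bound also gives (2) and (3).

**Key Words.** Boxes, Exact learning, Hankel matrices, Dyadic intervals.

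## 1. Introduction

Unions of boxes in $\{0,\ldots,\ell-1\}^n$ are the analogue of DNF formulae for ordered attributes, and their learnability has a long history (e.g., [8], [9], and [11]). A coordinate occupies about $\log\ell$ bits, so an efficient learner can examine only a tiny part of the alphabet.

Beimel et al. [3] learned several classes of boxes in time polynomial in $\ell$ by bounding the rank of a Hankel matrix. Beimel and Kushilevitz [4] reached time polynomial in $\log\ell$ by placing a second algorithm around the first. The outer algorithm maintains a set of "sensitive" letters and simulates the inner one on that subalphabet. When the simulation fails, it finds a missing letter by two binary searches and restarts. Later work on boxes [2] and on automata over ordered alphabets [12] also discovers the relevant letters adaptively. To our knowledge, no simpler proof of the results of [4] has appeared.

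We derive these results from one fact: an interval splits at most two dyadic intervals of each length. Specifically, we prove:

1. Unions of $O(\log n)$ boxes can be learned in time $\mathrm{poly}(n,\log\ell)$, and unions of $t$ disjoint boxes in time $\mathrm{poly}(n,t,\log\ell)$ (Theorems 4.3 and 4.4 of [4]). The algorithm is a single run of the Hankel learner on the bits of the input. There is no outer algorithm, and hence no sensitive letters, rounding, binary searches, or restarts.
2. The general conversion from $\mathrm{poly}(\ell)$ to $\mathrm{poly}(\log\ell)$ (Section 4 of [4]). It is no longer needed for the first item, but it is a result in its own right. We keep the simulation scheme of [4] and dispense with the sensitive letters and both searches.
3. Unions of $t$ boxes that are $O(1)$-degenerate can be learned in time $\mathrm{poly}(n,t,\log\ell)$ from equivalence queries (Theorem 5.5 of [4]). The algorithm is a single loop that adds and deletes terms.

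The tools are known, and our contribution is the route through them. The Hankel learner is due to [5] and [3] and was streamlined in [6] and [10]. Bounding the rank of a union through the intersections of its boxes comes from [3] and [4]. That step functions have small rank in binary notation is familiar in numerical work on tensor trains (e.g., [14]), and covering an interval by dyadic intervals is standard. Halving intervals after a counterexample is an idea of [8] and [9], also used in Section 5 of [4]. The loop in the third item is Blum's method for learning disjunctions in an infinite attribute space [7].

The three items are proved in Sections 3, 4, and 5, which are independent of one another. The Appendix contains a complete proof for the Hankel learner, so nothing beyond elementary linear algebra is assumed.

## 2. Preliminaries

**2.1. The Learning Model.** We work in Angluin's model [1]. A *membership query* (MQ) reveals the value of the target $f$ at a chosen point. An *equivalence query* $\mathrm{EQ}(h)$ returns YES if $h\equiv f$, and otherwise an arbitrary *counterexample*, that is, a point where $h$ and $f$ differ. A learner stops when it receives YES. As in [4], a hypothesis need not be a union of boxes, but it must be efficiently computable without queries.

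**2.2. Classes of Boxes.** Let $\ell\ge2$ and $[\ell]=\{0,\ldots,\ell-1\}$. A *box* is a product $I_1\times\cdots\times I_n$ of intervals of $[\ell]$, called its *sides*. We allow empty sides, so an intersection of boxes is a box. Sets are identified with their characteristic functions. A box is *$k$-degenerate* if at most $k$ of its sides differ from $[\ell]$. The classes $\mathrm{BOX}_t$, $\text{DISJ-BOX}_t$, and $k\text{-DBOX}_t$ consist of the unions of at most $t$ boxes that are, respectively, arbitrary, pairwise disjoint, and $k$-degenerate.

*Notation.* Let $m=\lceil\log_2\ell\rceil$. Numbers in $[2^m]$ are written with $m$ bits, most significant first. A *dyadic interval* is the set of all such numbers that begin with a given string of bits. A set $I$ *splits* $D$ if $D$ has a point in $I$ and a point outside $I$.

**FACT 2.1.** *An interval splits at most two dyadic intervals of each length, and at most $2m$ altogether.*

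*Proof.* An interval split by $\{a,\ldots,b\}$ contains $a$ or $b$, and dyadic intervals of equal length are disjoint. Only the $m$ lengths $2,4,\ldots,2^m$ can be split. □

## 3. Learning Boxes Using Binary Hankel Matrices

Let $g\colon\{0,1\}^N\to\mathrm{GF}(2)$. For $1\le d\le N$, let $G^d$ be the matrix with rows $u\in\{0,1\}^d$, columns $v\in\{0,1\}^{N-d}$, and entries $g(uv)$. Define $\mathrm{rank}(g)=\max_d\mathrm{rank}(G^d)$, with ranks taken over $\mathrm{GF}(2)$. Like matrix rank, this quantity is subadditive.

**THEOREM 3.1.** *There is an algorithm that learns every $g\colon\{0,1\}^N\to\mathrm{GF}(2)$ in time $\mathrm{poly}(N,r)$, with at most $Nr+1$ EQs, where $r=\mathrm{rank}(g)$. (The proof is in the Appendix.)*

Given $f\colon[\ell]^n\to\{0,1\}$, extend it by zero to $[2^m]^n$ and write the coordinates $x_1,\ldots,x_n$ in binary, one after another. This defines a function $\tilde f$ of $N=nm$ bits.

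**LEMMA 3.2.** *Every box $B=I_1\times\cdots\times I_n$ satisfies $\mathrm{rank}(\tilde B)\le3$.*

*Proof.* Fix $d$, and let $x_j$ be the coordinate containing the $d$th bit. A row index specifies $x_1,\ldots,x_{j-1}$ and a dyadic interval $D$ containing $x_j$. The length of $D$ depends only on $d$.

The row is zero unless $x_i\in I_i$ for all $i<j$ and $D$ meets $I_j$. When these conditions hold, the row is determined by $D$. All intervals $D\subseteq I_j$ give the same row, the one that tests whether $x_i\in I_i$ for all $i>j$. The remaining intervals $D$ are split by $I_j$, and by Fact 2.1 there are at most two of them. So the matrix has at most three distinct nonzero rows. □

**THEOREM 3.3.** *A sum modulo 2 of $T$ boxes can be learned in time $\mathrm{poly}(n,T,\log\ell)$, with at most $3Tnm+1$ EQs.*

*Proof.* If $f$ is such a sum, then $\mathrm{rank}(\tilde f)\le3T$ by Lemma 3.2. Run the algorithm of Theorem 3.1 on $\tilde f$. Answer MQs outside $[\ell]^n$ by 0, and submit each hypothesis restricted to $[\ell]^n$. An answer YES completes the task, and a counterexample for $f$ is also one for $\tilde f$. □

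**COROLLARY 3.4.** *Unions of $O(\log n)$ boxes are learnable in time $\mathrm{poly}(n,\log\ell)$.*

*Proof.* We have

$$B_1\cup\cdots\cup B_t=\sum_{\emptyset\ne S\subseteq\{1,\ldots,t\}}\ \bigcap_{i\in S}B_i \pmod 2,\tag{1}$$

since a point in exactly $c$ boxes is counted $2^c-1$ times. Apply Theorem 3.3 with $T<2^t=\mathrm{poly}(n)$. □

**COROLLARY 3.5.** *Unions of $t$ disjoint boxes are learnable in time $\mathrm{poly}(n,t,\log\ell)$. So are decision trees with $t$ leaves and tests of the form $x_j\ge\theta$.*

*Proof.* A disjoint union is a sum, and the accepting leaves of such a tree are disjoint boxes. □

**REMARK 3.6.** The extensions in Remarks 4.5 and 4.7 of [4] follow in the same way.

- If no point lies in more than $s=O(1)$ boxes, then only the $O(t^s)$ terms of (1) with $|S|\le s$ can be nonzero.
- A decision tree of depth $e$ whose nodes test membership in boxes is a sum of at most $3^e$ boxes. This follows by induction from $f=Bf_1+Bf_0+f_0$, where $B$ is the test at the root and $f_0,f_1$ are the subtrees. Taking $e=O(\log n)$ covers, in particular, every boolean function of $O(\log n)$ boxes.
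- If each side is a union of $q$ intervals, then it splits at most $2q$ dyadic intervals of each length. Lemma 3.2 then holds with $2q+1$ in place of 3.

**REMARK 3.7.** Although the theorems are the same as in [4], the polynomials differ. For disjoint boxes we use $O(nt\log\ell)$ EQs. The method of [4] uses $O(n^2t^2)$, which is fewer when $\log\ell$ is much larger than $nt$.

## 4. Reducing the Dependency on $\ell$ for Any Algorithm

For $L\subseteq[\ell]$, let $f_L$ be the restriction of $f$ to $L^n$. We regard it as a function on $[|L|]^n$ by numbering the letters of $L$ in increasing order. Let $\mathcal C_t\subseteq\mathrm{BOX}_t$ be a class, defined for all alphabet sizes, that is closed under these restrictions. The conversion in [4] relies on the same closure property, and all classes of Section 2.2 have it.

Given a learner $\mathcal A$ for $\mathcal C_t$, the algorithm in Figure 1 maintains a partition of $[2^m]$ into dyadic intervals, called *cells*. Let $L$ be the set of letters of $[\ell]$ that are left ends of cells. For $x\in[\ell]^n$, let $\lfloor x\rfloor\in L^n$ be obtained by moving each coordinate to the left end of its cell.

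> **ALGORITHM HALVE_CELLS**
>
> 1. Let the cells be the two halves of $[2^m]$.
> 2. Start a new run of $\mathcal A$ on $f_L$, passing its MQs to $f$. Whenever it asks $\mathrm{EQ}(h)$:
>
>    (a) Ask an EQ on $x\mapsto h(\lfloor x\rfloor)$. Stop on YES; otherwise let $y$ be the counterexample.
>
>    (b) If $f(\lfloor y\rfloor)=f(y)$, give $\lfloor y\rfloor$ to $\mathcal A$ as its counterexample.
>
>    (c) Otherwise, halve every cell of length greater than 1 that contains a coordinate of $y$, and go to Step 2.

*Fig. 1. A conversion without searches.*

**THEOREM 4.1.** *If $\mathcal A$ learns $\mathcal C_t$ in time $\mathrm{poly}(n,t,\ell)$, then* HALVE_CELLS *learns $\mathcal C_t$ in time $\mathrm{poly}(n,t,\log\ell)$.*

*Proof.* In case (c), some box of $f$ contains exactly one of $y$ and $\lfloor y\rfloor$. Hence, for some $j$, its $j$th side splits the cell of $y_j$. That cell is halved and never reappears. By Fact 2.1, the sides of the $t$ boxes split at most $2ntm$ dyadic intervals, so there are at most $2ntm$ restarts. Each adds at most $n$ cells, so $|L|\le2n^2tm+2$ throughout.

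In case (b), $h(\lfloor y\rfloor)\ne f(y)=f_L(\lfloor y\rfloor)$. Thus $\mathcal A$ receives only correct answers about $f_L$, and every run ends, with YES or with a restart, within $\mathrm{poly}(n,t,|L|)$ steps of $\mathcal A$. □

## 5. Learning $O(1)$-Degenerate Boxes

A *condition* is a statement "$x_j\in D$," where $D\ne[2^m]$ is a dyadic interval. A *term* is the conjunction of a set of at most $k$ conditions. A point satisfies exactly $nm$ conditions. It therefore satisfies at most $M=(nm+1)^k$ terms, and these are easy to list.

**CLAIM 5.1.** *Every $f\in k\text{-DBOX}_t$ is the disjunction of a set $Q^\star$ of at most $t(2m)^k$ terms.*

*Proof.* A side $I\ne[\ell]$ is the union of its maximal dyadic subintervals. Each of these is a half of a dyadic interval split by $I$, and a split interval has at most one half inside $I$. By Fact 2.1 there are at most $2m$ of them. Multiplying out over at most $k$ sides gives at most $(2m)^k$ terms per box. □

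> **ALGORITHM ADD_AND_DELETE**
>
> 1. $Q\leftarrow\emptyset$.
> 2. Ask an EQ on the disjunction $h$ of $Q$. Stop on YES; otherwise let $y$ be the counterexample.
> 3. If $h(y)=0$, add to $Q$ all terms satisfied by $y$. If $h(y)=1$, delete from $Q$ all terms satisfied by $y$. Go to Step 2.

*Fig. 2. Learning degenerate boxes from equivalence queries.*

**THEOREM 5.2.** *For $k=O(1)$,* ADD_AND_DELETE *learns $k\text{-DBOX}_t$ in time $\mathrm{poly}(n,t,\log\ell)$ without MQs.*

*Proof.* Deletions occur only when $f(y)=0$, so no term of $Q^\star$ is ever deleted. A counterexample with $f(y)=1$ satisfies a term of $Q^\star$ that is not yet in $Q$, and causes it to be added. Hence there are at most $|Q^\star|$ such counterexamples, and they cause at most $M|Q^\star|$ insertions in all. Every other counterexample causes at least one deletion. So the number of counterexamples and the size of $Q$ are both at most $(M+1)\,t(2m)^k$. □

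**REMARK 5.3.** As in [4], this also recovers the result of [11] that unions of $k=O(1)$ boxes are learnable from EQs in time $\mathrm{poly}(n,\log\ell)$. The complement of a box is a union of at most $2n$ boxes that are 1-degenerate. Hence the complement of a union of $k$ boxes lies in $k\text{-DBOX}_{(2n)^k}$, and we learn this complement.

## Appendix. Learning Functions of Small Rank

We prove Theorem 3.1. The hypothesis below is the cross interpolation formula of Oseledets and Tyrtyshnikov [13] (see also formula (6) of [15]). The update is a version, for strings of fixed length, of the one used for weighted automata in [3] and [10].

For lists of strings $U$ and $V$, let $g[U,V]$ be the matrix $(g(uv))_{u\in U,v\in V}$, which can be filled in by MQs. A single string stands for a list of length one, and $\varepsilon$ is the empty string. The list $U\sigma$ is $U$ with the bit $\sigma$ appended to each member.

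Let $U_0=(\varepsilon)$. For $1\le d\le N$, the algorithm keeps lists $U_d$ of rows and $V_d$ of columns of $G^d$ such that

$$H_d=g[U_d,V_d]\quad\text{is square and invertible.}$$

Initially these lists are empty. As usual, the $0\times0$ matrix is invertible, and a product with inner dimension zero is a zero matrix.

*The Hypothesis.* For each $d$ and each bit $\sigma$, compute the $|U_{d-1}|\times|U_d|$ matrix

$$A_d(\sigma)=g[U_{d-1}\sigma,V_d]\,H_d^{-1},$$

and ask an EQ on

$$h(w_1\cdots w_N)=A_1(w_1)\cdots A_N(w_N)\,g[U_N,\varepsilon].$$

*The Update.* Given a counterexample $z$, compute the column vectors $c_d=g[U_d,\,z_{d+1}\cdots z_N]$ for $0\le d\le N$. Thus $c_0=g(z)$ and $c_N=g[U_N,\varepsilon]$. If $c_{d-1}=A_d(z_d)\,c_d$ held for every $d$, we would get $g(z)=h(z)$. So this equation fails for some $d$, in the entry of some $u\in U_{d-1}$. With $p=uz_d$ and $q=z_{d+1}\cdots z_N$, the failure says that

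$$\delta=g(pq)-g[p,V_d]\,H_d^{-1}\,g[U_d,q]\ne0.$$

Append $p$ to $U_d$ and $q$ to $V_d$. The enlarged matrix is

$$\begin{pmatrix}H_d&g[U_d,q]\\ g[p,V_d]&g(pq)\end{pmatrix}.$$

Subtracting $g[p,V_d]H_d^{-1}$ times the upper rows from the last row turns that row into $(0,\ldots,0,\delta)$. Hence the enlarged matrix is invertible, and the algorithm can form its next hypothesis.

*The Running Time.* Each $H_d$ is an invertible submatrix of $G^d$, so its order never exceeds $r$. Every counterexample enlarges one of these $N$ matrices, so there are at most $Nr$ counterexamples. A round takes $O(N(r+1)^2)$ MQs and $O(N(r+1)^3)$ operations in $\mathrm{GF}(2)$. □
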